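# A Sharp Golden-Ratio Lower Bound on Hypergradients for Two-Class Laplacian Graph Learning

Claude

*Autonomous unpublished manuscript*

**Résumé** – En apprentissage biniveau de graphes avec régularisation laplacienne et perte quadratique, les hypergradients décroissent exponentiellement avec la distance aux nœuds étiquetés. Nous montrons que ce résultat ne s'étend pas à l'entropie croisée. Pour deux classes, sans erreur d'entraînement et avec une marge d'au moins 1 en validation, l'hypergradient total sur la frontière de décision admet une minoration polynomiale sur tout graphe connexe. L'exposant optimal est le nombre d'or.

**Abstract** – Ghanem, Vaiter and Keriven proved that in bilevel graph learning with the Laplacian regularization and the squared loss, hypergradients decay exponentially with the distance to labelled nodes. We show that this does not extend to the cross-entropy loss. Consider two classes and any connected weighted graph on which the classifier makes no training error and classifies every validation node correctly with margin at least 1. Then the edges at the decision boundary receive a total hypergradient, with respect to their log-weights, of at least $N^{-\varphi}/63$, however far they are from labelled nodes. Here $\varphi=(1+\sqrt5)/2$ and $N=|E|R/(2\lambda)$, where $|E|$ is the number of edges, $R$ the largest effective resistance and $\lambda$ the regularization parameter. We construct unweighted graphs that attain this bound up to a constant factor, so the golden ratio is the exact exponent.

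## 1 Introduction

In semi-supervised learning, a graph carries information from labelled points to unlabelled ones. Let $\mathcal G=(V,E)$ be a connected undirected graph, with a weight $A_e>0$ on each edge and Laplacian $L$. Labels $y_i$ are known on a training set $V_{tr}$ and on a validation set $V_{out}$. The *Laplacian regularization* model predicts

$$Y(A)=\arg\min_{Y\in\mathbb R^V}\ \frac1{|V_{tr}|}\sum_{i\in V_{tr}}\ell(Y_i,y_i)+\frac{\lambda}{|E|}\,Y^\top LY. \tag{1}$$

Bilevel *edge refinement* adjusts the weights so as to minimize

$$F_{out}(A)=\frac1{|V_{out}|}\sum_{u\in V_{out}}\ell\big(Y(A)_u,y_u\big). \tag{2}$$

The derivative $\partial F_{out}/\partial A_e$ is the *hypergradient* of the edge $e$.

Ghanem, Vaiter and Keriven [7, Theorem 4.1] proved that hypergradients are *scarce* when $\ell$ is the Mean Square Error (MSE). Let $S$ be the diagonal indicator matrix of $V_{tr}$, let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $B=S/|V_{tr}|+\lambda L/|E|$, and let $\mu=\mu_{\min}/\mu_{\max}$. If $e$ is at least $q$ hops from $V_{tr}$ and $k$ hops from $V_{out}$, then

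$$\left|\frac{\partial F_{out}}{\partial A_e}\right|\lesssim\lambda\,\frac{\sqrt{|V_{out}|}+\mu_{\min}\sqrt{|V_{tr}|}\,|V_{out}|}{\mu_{\min}^3|V_{tr}||E|}\,\|y\|_\infty^2\,(1-\mu)^{q+k}. \tag{3}$$

The classification experiments that illustrate (3) in [7] use another loss, the Categorical Cross Entropy (CCE). We ask whether (3) extends to that loss and, if it does not, how scarce hypergradients can be.

We consider two classes. Thus $y_i\in\{-1,1\}$, both labels occur in $V_{tr}$, $Y_i$ is a logit, and $\ell(z,y)=\log(1+e^{-yz})$. The *decision boundary* $E_\partial$ is the set of edges $ij$ for which the segment between $Y_i$ and $Y_j$ meets $(-1,1)$. Such an edge joins two predicted classes or touches a node with an uncertain prediction. We measure the supervision that these edges receive by

$$\mathcal S_u=\sum_{e\in E_\partial}A_e\left|\frac{\partial Y_u}{\partial A_e}\right|,\qquad \mathcal H=\sum_{e\in E_\partial}A_e\left|\frac{\partial F_{out}}{\partial A_e}\right|.$$

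Let $R$ be the largest effective resistance between two nodes [11]. It is the least number such that

$$(x_i-x_j)^2\le R\;x^\top Lx\qquad\text{for all }x\in\mathbb R^V\text{ and }i,j\in V. \tag{4}$$

On an unweighted graph, $R$ is at most the diameter. Finally, set

$$N=\frac{|E|R}{2\lambda},\qquad\varphi=\frac{1+\sqrt5}2.$$

**Remark:** with two softmax outputs per node, the difference of the two logits solves (1) with $\lambda/2$ in place of $\lambda$, so that formulation is covered too. As in (3), the inner problem is solved exactly.

**Contribution:** we prove that $\mathcal S_u\ge N^{-1/\varphi}/15$ for every node with $|Y_u|\ge1$, provided that there is no training error. If in addition all validation nodes are correctly classified with margin at least 1, then $\mathcal H\ge N^{-\varphi}/63$. Neither bound involves the distance to labelled nodes. We deduce that (3) fails for the CCE, already on paths. We then show that both bounds are sharp. In particular, for $\lambda=1$, the least value of $\mathcal H$ over unweighted instances that have at most $m$ edges and satisfy these assumptions is $\Theta(m^{-(1+\sqrt5)})$.

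## 2 Related work

Bilevel optimization was applied to graph learning in [6]. The lack of supervision on distant edges was identified in [5] for jointly trained Graph Neural Networks. The closest work is [7], which extends this observation to the bilevel setting and proves (3). Its theorems state that hypergradients vanish or are small, and its Laplacian analysis covers only the MSE. More recently, [10] measures how much of the gain of bilevel methods comes from the learned graph. We know of no earlier lower bound for the problem (1)–(2) with the CCE.

Exponential decay of sensitivity is known in much greater generality: for inverses of banded matrices [3], for network optimization [13], and for graph-structured nonlinear programs [14]. The rates depend on the conditioning of the problem. Our results do not conflict with these, since the curvature of the CCE is not bounded away from zero. It depends on the solution, and we determine how much damping it can produce in the worst case.

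The optimality condition of (1) is close to the Liouville and Kazdan–Warner equations, studied on graphs in [8]. Several ideas below come from the continuous theory. The inverse-square behaviour of an exponential nonlinearity away from a boundary goes back to [9, 12]. Testing such an equation against exponentials of its solution is classical [2, 4]. Measuring growth by the integral of the square root of a potential follows [1]. The proofs below use no theorem from these works.

## 3 Hypergradient lower bound with the cross-entropy

**Theorem 3.1.** *Consider (1)–(2) with the two-class CCE on a connected weighted graph. Assume that both labels occur in $V_{tr}$ and that $y_iY_i\ge0$ for all $i\in V_{tr}$.*

*(a) Every node $u$ with $|Y_u|\ge1$ satisfies $\mathcal S_u\ge\frac1{15}N^{-1/\varphi}$.*

*(b) If $y_uY_u\ge1$ for all $u\in V_{out}$, then*

$$\mathcal H\ \ge\ \tfrac1{21}\,N^{-1/\varphi}F_{out}\ \ge\ \tfrac1{63}\,N^{-\varphi}.$$

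The training assumption is in line with the experiments of [7], where training accuracy is 100%. It cannot simply be dropped: if three quarters of the training labels equal $1$ and $\lambda\to\infty$, all logits tend to $\log3>1$ and $E_\partial$ becomes empty. Part (a) does not depend on the label of $u$. The extra assumption in (b) prevents different validation nodes from cancelling each other.

The proof attaches to $u$ a probability distribution $\omega$ on $V_{tr}$. We show that $\omega$ gives polynomial mass to the opposite class, and that this mass forces a hypergradient on $E_\partial$.

### 3.1 Expression of the hypergradient

Let $\sigma(z)=1/(1+e^{-z})$ and $\kappa=|E|/(2\lambda|V_{tr}|)$, so that $N=\kappa|V_{tr}|R$. For $i\in V_{tr}$ put

$$r_i=\kappa\,y_i\,\sigma(-y_iY_i),\qquad v_i=\kappa\,\sigma'(Y_i)=\kappa\,\sigma(Y_i)\sigma(-Y_i),$$

and put $r_i=v_i=0$ elsewhere. The objective in (1) is coercive because both labels occur, and its Hessian is positive definite. Its minimizer is therefore unique, smooth in $A$, and characterized by

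$$LY=r. \tag{5}$$

Fix a node $u$ with indicator vector $\delta_u$, and let

$$g=(L+\operatorname{diag}v)^{-1}\delta_u,\qquad\omega_i=v_ig_i.$$

The inverted matrix is positive definite and irreducible, with nonpositive off-diagonal entries, so $g>0$. We have

$$Lg=\delta_u-\omega. \tag{6}$$

Summing the coordinates shows that $\omega$ is a probability distribution. Differentiating (5) gives, for $e=ij$,

$$\frac{\partial Y_u}{\partial A_e}=-(g_i-g_j)(Y_i-Y_j). \tag{7}$$

In the next two lemmas we assume that there is no training error and that $Y_u\ge1$. The case $Y_u\le-1$ follows by flipping all labels. The training assumption gives

$$v_i\le|r_i|\le2v_i,\qquad|r_i|\le\kappa/2,\qquad v_i\le\kappa e^{-|Y_i|}. \tag{8}$$

**Lemma 3.2.** *We have $N\ge4$, $\ \max g\le2R$ and $Y_u\le1+\log N$.*

*Proof.* Let $D=\max Y-\min Y\ge1$ and $J=\frac12\sum_i|r_i|$. Since $\sum_ir_i=0$, (4) and (5) give $D^2\le R\,Y^\top r\le RDJ$. Hence $J\ge1/R$. By (8), $J\le\kappa|V_{tr}|/4$, so $N\ge4$.

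Also by (8), $\sum_iv_i\ge J\ge1/R$. Since $\sum_iv_ig_i=1$, we get $\min g\le R$. Let $D'=\max g-\min g$. By (6), $g^\top Lg=g_u-\sum_i\omega_ig_i\le D'$. Then (4) gives $D'\le R$, so $\max g\le2R$.

Finally, let $x_i=\max(Y_i-\log N,0)$. This vector vanishes at the training nodes labelled $-1$. It is a nondecreasing 1-Lipschitz function of $Y$, so $x^\top Lx\le x^\top LY$. Wherever $x_i>0$ we have $r_i\le\kappa/N$. Thus

$$(\max x)^2\le R\,x^\top r\le\frac{R\kappa|V_{tr}|}{N}\max x=\max x,$$

and $\max x\le1$. □

### 3.2 Influence of the opposite class

Let $t=1/\varphi$ and $s=2t-t^2\approx0.854$. Then $1-s=(1-t)^2$. Since $t^2+t=1$, we also have

$$1-s+t^2=st. \tag{9}$$

Let $V_-$ be the set of training nodes labelled $-1$, and let $\omega_-=\sum_{i\in V_-}\omega_i$.

**Lemma 3.3.** *We have*

$$e^{-t^2Y_u}\le6\,(2N)^{1-s}\,\omega_-^s, \tag{10}$$

*and consequently $\omega_-\ge N^{-t}/15$.*

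*Proof.* We test (6) and (5) against the two components of a single vector field. Define

$$\psi(z)=\begin{cases}e^{-t^2z}&z\ge0,\\1-sz&z<0,\end{cases}\qquad\chi(z)=\begin{cases}e^{-t^2z}&z\ge0,\\1&z<0,\end{cases}$$

and, on the convex set $(0,\infty)\times\mathbb R$,

$$\Phi(\gamma,z)=\big(\gamma^{s-1}\psi(z),\ \gamma^s\chi(z)\big).$$

For $z\ne0$, the quadratic form of the Jacobian of $\Phi$, evaluated at the vector $(\gamma\xi,\nu)$, is

$$\gamma^s\big[(s-1)\psi\,\xi^2+(\psi'+s\chi)\,\xi\nu+\chi'\,\nu^2\big].$$

For $z>0$ this equals $-\gamma^s\psi\cdot\big((1-t)\xi-t\nu\big)^2$. For $z<0$ it equals $-(1-s)\gamma^s\psi\,\xi^2$, and the same expression holds for directions along the line $z=0$. All these quantities are nonpositive. Since $\Phi$ is continuous and piecewise $C^1$ on every segment, integration gives

$$\langle\Phi(\pi)-\Phi(\pi'),\ \pi-\pi'\rangle\le0\qquad\text{for all }\pi,\pi'.$$

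Apply this to the points $\pi_i=(g_i,Y_i)$ and sum over the edges with weights $A_e$. By (5) and (6),

$$\begin{aligned}0&\ge\sum_{i\in V}\big[\Phi_1(\pi_i)(Lg)_i+\Phi_2(\pi_i)(LY)_i\big]\\&=g_u^{s-1}e^{-t^2Y_u}-\sum_{i\in V_{tr}}g_i^s\big[v_i\psi(Y_i)-r_i\chi(Y_i)\big].\end{aligned}$$

We bound the last bracket with (8). If $y_i=1$, then $Y_i\ge0$, $\psi(Y_i)=\chi(Y_i)$ and $v_i\le r_i$, so the bracket is nonpositive. If $y_i=-1$, then $Y_i\le0$ and the bracket is at most $v_i(3+s|Y_i|)$.

Since $s\le6(1-s)$, we have $3+s|Y_i|\le6e^{(1-s)|Y_i|}$. Moreover,

$$v_ig_i^s=\omega_i^s\,v_i^{1-s}\le\omega_i^s\,\kappa^{1-s}e^{-(1-s)|Y_i|}.$$

By Hölder's inequality,

$$g_u^{s-1}e^{-t^2Y_u}\le6\kappa^{1-s}\sum_{i\in V_-}\omega_i^s\le6\,(\kappa|V_{tr}|)^{1-s}\,\omega_-^s.$$

As $g_u\le2R$, this proves (10). Inserting $Y_u\le1+\log N$ and using (9) gives

$$\omega_-\ge\big(6\cdot2^{1-s}e^{t^2}\big)^{-1/s}N^{-t}.$$

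The constant is $1/14.34\ldots>1/15$. □

### 3.3 Proof of Theorem 3.1

Let $T(z)=\max(-1,\min(z,1))$. For $e=ij$ put

$$c_e=\frac{T(Y_i)-T(Y_j)}{Y_i-Y_j},$$

with $c_e=0$ if $Y_i=Y_j$. Then $c_e\in[0,1]$, and $c_e=0$ outside $E_\partial$. Suppose that $Y_u\ge1$. By (7) and (6),

$$-\sum_ec_eA_e\frac{\partial Y_u}{\partial A_e}=T(Y)^\top Lg=\sum_i\omega_i\big(1-T(Y_i)\big)\ge\omega_-,$$

because every term is nonnegative and $T(Y_i)\le0$ on $V_-$. By Lemma 3.3 and symmetry, every $u$ with $|Y_u|\ge1$ satisfies

$$-\operatorname{sign}(Y_u)\sum_ec_eA_e\frac{\partial Y_u}{\partial A_e}\ge\frac{N^{-t}}{15}. \tag{11}$$

This proves (a).

For (b), note that the coefficients $c_e$ do not depend on $u$. The derivative of the loss at $u\in V_{out}$ is $-\operatorname{sign}(Y_u)\,\sigma(-|Y_u|)$, and

$$\sigma(-|Y_u|)=\sigma(|Y_u|)\,e^{-|Y_u|}\ge\sigma(1)\,\ell(Y_u,y_u).$$

The chain rule and (11) give

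$$\mathcal H\ge\sum_ec_eA_e\frac{\partial F_{out}}{\partial A_e}\ge\frac{\sigma(1)}{15}N^{-t}F_{out}\ge\frac1{21}N^{-t}F_{out}.$$

By Lemma 3.2, $F_{out}\ge\log\big(1+\frac1{eN}\big)\ge\frac1{1+eN}\ge\frac1{3N}$. Since $1+t=\varphi$, this proves (b). □

The proof also identifies a descent direction. Decreasing each $\log A_e$ at rate $c_e$ weakens only boundary edges, and it increases the confidence of all nodes with $|Y_u|\ge1$ at once.

## 4 Failure of exponential damping

We now apply Theorem 3.1 to a graph whose decision boundary is far from both labelled sets.

**Corollary 4.1.** *Let $q\ge7$ and $k\ge3q$ be integers, and let $\lambda=1$. There is a two-class instance on the unweighted path with $2(k+q)$ edges such that $\mu\ge1/(120q^2)$ and $\mu_{\min}\ge1/(20q^2|E|)$, with the following property. For the CCE, some edge $e$ at least $q$ hops from $V_{tr}$ and $k$ hops from $V_{out}$ satisfies*

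$$\left|\frac{\partial F_{out}}{\partial A_e}\right|\ge\frac{(4k^2)^{-\varphi}}{126\,q}.$$

*Proof.* Number the nodes $-(k+q),\dots,k+q$, and set

$$y_i=\operatorname{sign}(i),\qquad V_{tr}=\{i:2q\le|i|<k+q\},\qquad V_{out}=\{\pm(k+q)\}.$$

Then $\kappa\in[\frac12,1]$ and $N=2(k+q)^2\le4k^2$.

Each of the $4q+1$ nodes outside $V_{tr}$ is within $2q$ hops of $V_{tr}$. At such a node, $x_i^2\le2x^\top Sx+4q\,x^\top Lx$ for every $x$. Hence $\|x\|^2\le20q^2\,x^\top(L+S)x$. The spectrum of $|E|B=L+2\kappa S$ therefore lies in $[1/(20q^2),6]$, which gives the bounds on $\mu$ and $\mu_{\min}$.

By uniqueness, $Y$ is odd. By (5), $Y_i-Y_{i-1}=\sum_{l\ge i}r_l$. So on $i\ge0$, $Y$ is nondecreasing and concave, and it is linear up to $i=2q$.

We claim that $Y_{2q}\ge2$. Otherwise concavity gives $Y_i<3$ for $i\le3q$, and then

$$Y_{2q}=2q\sum_{l\ge2q}r_l\ge2q^2\kappa\,\sigma(-3)\ge49\,\sigma(-3)>2,$$

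a contradiction. Hence $Y_q\ge1$. The assumptions of Theorem 3.1(b) hold, and $E_\partial$ is contained in the $2q$ edges between $-q$ and $q$. One of these edges receives at least $\mathcal H/(2q)$. □

Fixing $q$ and letting $k\to\infty$ shows that (3) is false for the CCE. It remains false if the prefactor is replaced by any polynomial in $|E|$ and $1/\mu_{\min}$, and $1-\mu$ by any nonincreasing function of $\mu$ with values in $(0,1)$.

**Remark:** label smoothing restores exponential damping in $k$. Replace the training targets $1$ and $0$ by $1-\varepsilon$ and $\varepsilon$, with $0<\varepsilon<\frac12$. The maximum principle then gives $\varepsilon\le\sigma(Y_i)\le1-\varepsilon$, so

$$\frac\varepsilon4\cdot\frac{|E|}\lambda B\ \preceq\ L+\operatorname{diag}v\ \preceq\ \frac{|E|}\lambda B.$$

A Neumann series, as in [7], now yields $g_i\le\frac{4\lambda}{\varepsilon|E|\mu_{\min}}(1-\varepsilon\mu/4)^k$ at $k$ hops from $u$. By (7), the same decay applies to the hypergradient.

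## 5 Sharpness of the exponent

**Theorem 5.1.** *Let $\lambda=1$. For every sufficiently large $m$ there is an unweighted instance with a single validation node $u$ that satisfies all the assumptions of Theorem 3.1, and for which*

$$|E|=\Theta(m),\qquad N=\Theta(m^2),\qquad\mathcal S_u=\Theta(N^{-1/\varphi}),\qquad\mathcal H=\Theta(N^{-\varphi}).$$

The graph is a double funnel whose $j$-th layer from the centre has about $m/j$ nodes. The following continuous computation motivates this choice and is not part of the proof. Equation (5) suggests $Y\approx\log(x^2/2)$ at layer $x$. Equation (6) then becomes $g''-g'/x=4g/x^2$, with growing solution $x^{1+\sqrt5}$. Layers of size exactly $m/j$ would use about $m\log m$ edges, so we thin the middle scales by a slowly varying factor.

### 5.1 Construction

We choose a large constant $C_0$, then a large integer $a$ with $\log(a/2)\ge C_0$. Let $m\ge a^3$, $h=\log m$ and $K=\lfloor m/a\rfloor$. For $x\in[a/2,2m/a]$ and $\tau=\log x$, define

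$$w(\tau)=\frac1{\tau^2}+\frac1{(h-\tau)^2},\qquad\eta=\frac{w'}w,\qquad\zeta=\frac\eta2+C_0w,$$

$$p(x)=\frac mx\,w(\tau),\qquad z(x)=\log\frac{x^2}2+\zeta(\tau).$$

Primes on $w,\eta,\zeta$ denote derivatives in $\tau$. In formulas indexed by $j$, these functions are evaluated at $\tau=\log j$.

Let $d=\min(\tau,h-\tau)$, so that $d\ge\log(a/2)\ge C_0$. Then $d^{-2}\le w\le2d^{-2}$ and $|w^{(i)}|\le(i+1)!\,d^{-i}w$. It follows that $\eta^{(i)}$ and $\zeta^{(i)}$ are $O(d^{-1-i})$ for $0\le i\le3$. Using also $e^{-\tau}\le\tau^{-2}$, we obtain

$$\zeta^2,\ \zeta',\ \zeta'',\ \zeta''',\ 1/x\ =\ O(w), \tag{12}$$

with constants independent of $C_0$, $a$ and $m$. For $a$ large we also have

$$\frac1x\le\frac{dz}{dx}\le\frac3x,\qquad p(x)\ge\sqrt{m/x}\ge2. \tag{13}$$

The right half of the graph has hubs $o_{a-1},o_a,\dots,o_K$, none of them in $V_{tr}$. For $a\le j\le K$, *layer $j$* consists of $P_j=\lfloor p(j)\rfloor$ training nodes labelled $1$, each adjacent to $o_{j-1}$ and $o_j$. The left half is a mirror copy with labels $-1$, glued at the *centre* $o_{a-1}$. The validation node is $u=o_K$, with $y_u=1$.

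Every edge joins a hub to a training node of degree two, so $|E|=2|V_{tr}|$ and $\kappa=1$. Comparison with $\int w\,d\tau\le2/\log(a/2)$ gives $\sum_jw/j=O(1)$. Therefore

$$|E|=4\sum_jP_j=O(m),\qquad R\le|E|=O(m),\qquad N=O(m^2). \tag{14}$$

### 5.2 Bounds on the logits

By uniqueness, $Y$ is constant on each layer and odd under the mirror symmetry. Write $Y_j$ for its value on layer $j$, and $Y_{a-1}=0$ for its value at the centre. The resistances between consecutive levels are

$$\rho_a=\frac1{P_a},\qquad\rho_j=\frac1{P_{j-1}}+\frac1{P_j}\quad(a<j\le K).$$

Put $J_j=(Y_j-Y_{j-1})/\rho_j$ and $J_{K+1}=0$. After eliminating the hubs, (5) reads

$$J_j-J_{j+1}=P_j\,\sigma(-Y_j),\qquad a\le j\le K. \tag{15}$$

So $J_j>0$ for $j\le K$, and $Y$ is nondecreasing from left to right. In particular there is no training error. The logit of $u$ equals $Y_K$.

**Lemma 5.2.** *For suitable absolute constants $C_0$ and $a$, there are numbers $\bar Y_j$ such that*

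$$0<Y_j\le\bar Y_j=z(j)+O\big(\sqrt{j/m}\big),\qquad a\le j\le K.$$

*Moreover, $Y_{a+3}\ge1$.*

*Proof.* We build a supersolution of (15). For $a\le j\le K+1$ let

$$I_j=\frac{z(j)-z(j-1)}{1/p(j-1)+1/p(j)}>0.$$

Taylor expansion at $j$ gives

$$z(j\pm1)-z(j)=\pm\frac{2+\zeta'}j+\frac{\zeta''-\zeta'-2}{2j^2}+O(j^{-3}),$$

$$\frac1{1/p(j)+1/p(j\pm1)}=\frac{p(j)}2\Big(1\mp\frac{1-\eta}{2j}+O(j^{-2})\Big).$$

Combining these with (12), for $a\le j\le K$,

$$I_j-I_{j+1}=\frac{p(j)}{2j^2}\Big[(2+\zeta')(2-\eta)-\zeta''+O(1/j)\Big]=\frac{2p(j)}{j^2}\Big[1-\frac\eta2+O(w)\Big].$$

On the other hand,

$$p(j)e^{-z(j)}=\frac{2p(j)}{j^2}e^{-\zeta}=\frac{2p(j)}{j^2}\Big[1-\frac\eta2-C_0w+O(w)\Big].$$

The implied constants do not depend on $C_0$ or $a$. We can therefore fix $C_0$ so that

$$I_j-I_{j+1}\ge p(j)e^{-z(j)},\qquad a\le j\le K. \tag{16}$$

Define $\bar Y_{a-1},\dots,\bar Y_K$ by $\bar Y_a=z(a)$ and $\bar Y_j-\bar Y_{j-1}=\rho_jI_j$. By (13), $\rho_aI_a\le6/(a-1)$, so $\bar Y_{a-1}\ge0$ for $a$ large.

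Also by (13), $1\le p(j)/P_j\le1+2\sqrt{j/m}$. For $j>a$, the increment $\rho_jI_j$ is thus $z(j)-z(j-1)$ multiplied by a factor in $[1,1+2\sqrt{j/m}]$. Summing the increments gives

$$0\le\bar Y_j-z(j)\le\sum_{a<i\le j}\frac6{i-1}\sqrt{i/m}=O\big(\sqrt{j/m}\big).$$

Suppose that $Y-\bar Y$ has a positive maximum, at an index $j$. Then $j\ge a$, $J_j\ge I_j$ and $J_{j+1}\le I_{j+1}$. The last inequality also holds for $j=K$, since $J_{K+1}=0$. By (15) and (16),

$$P_j\,\sigma(-Y_j)\ge I_j-I_{j+1}\ge p(j)e^{-z(j)}\ge P_je^{-\bar Y_j}>P_j\,\sigma(-Y_j),$$

a contradiction. Hence $Y\le\bar Y$.

Finally, for $a$ large we have $P_l\ge P_i/2$ whenever $a\le i\le l\le a+3$. If $Y_{a+3}<1$, then (15) gives

$$Y_{a+3}=\sum_{i=a}^{a+3}\rho_iJ_i\ge\sigma(-1)\sum_{a\le i\le l\le a+3}\frac{P_l}{P_i}\ge5\,\sigma(-1)>1,$$

again a contradiction. □

From now on $C_0$ and $a$ are fixed, implied constants may depend on them, and $b=a+3$. By Lemma 5.2, the logit of $u$ is at least 1, so all the assumptions of Theorem 3.1 hold. Moreover, $E_\partial$ lies between layer $b$ and its mirror image.

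### 5.3 Proof of Theorem 5.1

The vector $g$ associated with $u$ is constant on each layer. Write $g_j$ for its value on layer $j$, and $g_{a-1}$ for its value at the centre.

Consider the edges between a layer and an adjacent hub. By (6), the sum over these edges of the left-to-right increments of $g$ equals the $\omega$-mass to their left. Let $f_j\in(0,1]$ be the $\omega$-mass strictly to the left of layer $j$. Then $f_a=\omega_-$, and

$$g_j=g_{j-1}+\rho_jf_j,\qquad f_{j+1}=f_j+P_j\,\sigma'(Y_j)\,g_j. \tag{17}$$

Between layer $b$ and its mirror image, each of these sums lies in $[0,f_b]$, and $Y$ increases by $2Y_b=O(1)$ in total. By (7),

$$\mathcal S_u\le2Y_bf_b=O(f_b). \tag{18}$$

To bound $f_b$, we follow the growth of

$$X_j=g_j^\theta f_j^{1-\theta},\qquad\theta=\frac{5-\sqrt5}{10}.$$

Note that $\theta(1-\theta)=\frac15$. The sequence $f_j$ increases, and $\sigma'$ decreases on $[0,\infty)$. So (17) and Lemma 5.2 give, for $b\le j<K$,

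$$\frac{X_{j+1}}{X_j}\ge(1+\alpha)^\theta(1+\beta)^{1-\theta},\qquad\alpha=\rho_{j+1}\frac{f_j}{g_j},\quad\beta=P_j\,\sigma'(\bar Y_j)\frac{g_j}{f_j}.$$

Let $\epsilon_j=\sqrt{\alpha\beta}$. We claim that

$$\log\frac{X_{j+1}}{X_j}\ge\frac2{\sqrt5}\cdot\frac{\epsilon_j}{1+4\epsilon_j}\ge\frac2{\sqrt5}\big(\epsilon_j-4\epsilon_j^2\big). \tag{19}$$

If $\alpha,\beta\le4\epsilon_j$, this follows from $\log(1+x)\ge x/(1+x)$ and $\theta\alpha+(1-\theta)\beta\ge2\sqrt{\theta(1-\theta)}\,\epsilon_j$. Otherwise the left side is at least $\theta\log(1+4\epsilon_j)\ge4\theta\epsilon_j/(1+4\epsilon_j)$, and $4\theta>2/\sqrt5$.

We have $\epsilon_j^2=(1+P_j/P_{j+1})\,\sigma'(\bar Y_j)$ and $P_j/P_{j+1}=1+O(1/j+\sqrt{j/m})$. Using $\sigma'(x)=e^{-x}(1+e^{-x})^{-2}$, Lemma 5.2 and (12), we get

$$\epsilon_j=\frac2j\Big[1-\frac\eta4+O\big(w+\sqrt{j/m}\big)\Big].$$

Now sum over $b\le j<K$. The main term gives $2\log m+O(1)$. The sums of $w/j$, of $\sqrt{j/m}/j$ and of $\epsilon_j^2$ are all $O(1)$. The function $\eta(\log x)/x$ has derivative $O(x^{-2})$, so

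$$\sum_j\frac\eta j=\int_{\log b}^{\log K}\eta\,d\tau+O(1)=\log\frac{w(\log K)}{w(\log b)}+O(1)=O(1).$$

The last step holds because $d\in[\log a,\log2a]$ at both endpoints. By (19), we conclude that $X_K/X_b=\Omega(m^{4/\sqrt5})$.

At the right end, Lemma 3.2 and (14) give $X_K\le(2R)^\theta=O(m^\theta)$. At layer $b$, we have $g_b\ge\rho_bf_b$ and $\rho_b=\Omega(1/m)$, so $X_b=\Omega(m^{-\theta}f_b)$. Therefore

$$f_b=O\big(m^{2\theta-4/\sqrt5}\big)=O\big(m^{1-\sqrt5}\big)=O(m^{-2t}).$$

By (18), $\mathcal S_u=O(m^{-2t})$. Theorem 3.1(a) then forces $N=\Omega(m^2)$. Together with (14) and $N\le|E|^2/2$, this gives $N=\Theta(m^2)$, $|E|=\Theta(m)$ and $\mathcal S_u=\Theta(N^{-t})$.

It remains to bound $\mathcal H=\sigma(-Y_u)\,\mathcal S_u$. Since $\omega_-=f_a\le f_b=O(N^{-t})$, (10) and (9) give

$$e^{-t^2Y_u}=O\big(N^{1-s-st}\big)=O\big(N^{-t^2}\big).$$

Hence $\sigma(-Y_u)\le e^{-Y_u}=O(1/N)$, and $\mathcal H=O(N^{-1-t})=O(N^{-\varphi})$. Theorem 3.1(b) gives the matching lower bound. □

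Every unweighted instance with $\lambda=1$ has $N\le|E|^2/2$. Under the assumptions of Theorem 3.1(b), the least value of $\mathcal H$ over such instances with at most $m$ edges is therefore $\Theta(m^{-2\varphi})=\Theta(m^{-(1+\sqrt5)})$.

## 6 Conclusion

The exponential damping of [7] depends on the choice of loss. With the two-class cross-entropy, no training error and unit validation margins, the decision boundary of every connected graph receives a total hypergradient of at least $N^{-\varphi}/63$. Double funnels show that this is the exact order in the worst case.

The bound concerns the sum over boundary edges, so an individual edge may still receive nothing. It also allows geometric decay over the first $O(\log N)$ hops, and is thus compatible with the curves measured on Cora in [7]. We have not treated softmax models with three or more classes, or truncated inner solvers. Whether a polynomial lower bound holds with three or more classes is open.

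## References

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[2] M. G. Crandall and P. H. Rabinowitz. Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems. *Arch. Rational Mech. Anal.*, 58, 1975.

[3] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43, 1984.

[4] A. Farina. Stable solutions of $-\Delta u=e^u$ on $\mathbb R^N$. *C. R. Math. Acad. Sci. Paris*, 345, 2007.

[5] B. Fatemi, L. El Asri, and S. M. Kazemi. SLAPS: Self-supervision improves structure learning for graph neural networks. In *NeurIPS*, 2021.

[6] L. Franceschi, M. Niepert, M. Pontil, and X. He. Learning discrete structures for graph neural networks. In *ICML*, 2019.

[7] H. Ghanem, S. Vaiter, and N. Keriven. Gradient scarcity with bilevel optimization for graph learning. Short paper; full version *arXiv:2303.13964*, 2023. The prefactor in (3) is quoted from the full version.

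[8] A. Grigor'yan, Y. Lin, and Y. Yang. Kazdan–Warner equation on graph. *Calc. Var. Partial Differential Equations*, 55, 2016.

[9] J. B. Keller. On solutions of $\Delta u=f(u)$. *Comm. Pure Appl. Math.*, 10, 1957.

[10] M. Kim and B. Jang. Bilevel graph structure learning, revisited: Inner-channel origins of the reported gain. *arXiv:2605.07577*, 2026.

[11] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[12] R. Osserman. On the inequality $\Delta u\ge f(u)$. *Pacific J. Math.*, 7, 1957.

[13] P. Rebeschini and S. Tatikonda. Locality in network optimization. *IEEE Trans. Control Netw. Syst.*, 6, 2019.

[14] S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.*, 32, 2022.
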